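\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\HH{\mathbb H}
\def\cP{\mathcal P}
\def\cG{\mathcal G}
\def\cN{\mathcal N}
\def\cR{\mathcal R}
\def\cD{\mathcal D}
\def\tr{\operatorname{tr}}
\def\cm{\operatorname{cum}}
\def\Var{\operatorname{Var}}

\begin{document}

\title{Estimating spectral functionals of a functional time series when the memory is comparable to the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long the memory of a functional time series can be if integrals of its spectral density operator, such as the distance from white noise, are to be estimated from one sample of size $T$. The process is centred and stationary, has bounded cumulant spectra, and is uncorrelated beyond a known lag $q<T$. No smoothness is assumed. If $q\le\gamma T$ for a fixed $\gamma<1$, an explicit combination of cross-periodograms estimates every polynomial functional at rate $T^{-1/2}$. For Gaussian processes it yields confidence intervals with uniform asymptotic coverage. When $q/T\to1$, the gap $T-q$ governs the problem. In dimension at least two, the minimax rate for the distance from white noise is $T(T-q)^{-3/2}$ if $(T\log T)^{2/3}\le T-q\le T/2$, and no polynomial rate is possible for smaller gaps. For the $k$-th spectral moment in dimension at least $k\ge3$, the critical gap is $T^{1-\Theta(1/k^2)}$. In infinite dimension, the variance explained by a fixed number of dynamic principal components has a uniformly consistent estimator if and only if $T-q=T^{1-o(1)}$.
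\end{abstract}

\section{Introduction}\label{sec1}

Many structural assumptions on a stationary time series can be assessed through one number, the integral of a nonlinear function of the spectral density. For real-valued series such integrals can be estimated from the raw periodogram [see \citet{tan} and \citet{deo}], and \citet{dkv} used this fact to construct tests without a bandwidth. \citet{bcd} carried the approach over to functional data. They estimated the $L^2$-distance between the spectral density operator of \citet{pt} and its best white noise approximation by multiplying periodograms at neighbouring Fourier frequencies. They proposed confidence intervals for this distance and named the independence of two functional series as a further application.

Multiplying neighbouring ordinates avoids a smoothing parameter, but it still relies on smoothness: the spectral density operator has to change little between two Fourier frequencies. In the time domain, the memory has to be short compared with the sample. The lag-window statistics of \citet{hr} and \citet{cr} likewise use a vanishing fraction of the available lags. The general deviation measures of \citet{vdd} are built on a consistent smoothed estimator of the operator. Linear functionals need no smoothing [see \citet{rkp}], but distances are not linear.

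We ask whether short memory is needed at all. Suppose that the autocovariance operators vanish beyond lag $q$ and are otherwise unrestricted, apart from a bound on the spectrum. A sample of size $T$ contains no pair of observations at lag $T$, so $q<T$ is clearly necessary. We show that the difficulty of the problem is governed by the \emph{gap} $g=T-q$. For centred processes with bounded cumulant spectra our results are as follows.
\begin{enumerate}[(i)]
\item If $g$ is a fixed fraction of $T$, however small, every polynomial functional of the spectral density operator can be estimated at rate $T^{-1/2}$, whatever its degree. For Gaussian processes there are confidence intervals whose asymptotic coverage holds uniformly.
\item In dimension at least two, the minimax rate for the distance from white noise is $Tg^{-3/2}$ when $(T\log T)^{2/3}\le g\le T/2$. For smaller gaps the risk is at least of order $1/\log T$. The same rates govern the measurement and detection of correlation between two series.
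\item For the $k$-th spectral moment, in dimension at least $k\ge3$, the gap needed for consistency is $T^{1-\Theta(1/k^2)}$.
\item In infinite dimension, the variance explained by the dynamic principal components of \citet{hkh} can be estimated uniformly consistently if and only if $g=T^{1-o(1)}$.
\end{enumerate}
All lower bounds hold already for Gaussian processes.

When $q$ is a small multiple of $T/k$, a polynomial of degree $k$ can be estimated by the familiar device of multiplying estimators from $k$ separated segments. For $q$ close to $T$ there are no such segments. We replace them by a difference operator that cancels every unwanted pairing in Isserlis' formula, and we invert this operator with a Vandermonde polynomial. The lower bounds exploit the fact that a periodogram has rank one.

Several ingredients have precedents. Recovering eigenvalues from estimated moments is the approach of \citet{kv} for independent vectors, where a threshold of the form (dimension)$^{1-o(1)}$ also appears. \citet{elmm} estimate a Toeplitz covariance matrix without smoothness from many independent paths. Lower bounds from two priors with nearly equal mixtures are standard [see \citet{lns}], as is Gaussian interpolation. We also use Cayley's determinantal operator [see \citet{css}]. \citet{ryabko} and \citet{yao} prove impossibility results for testing independence among all ergodic processes, whereas our bound is quantitative and concerns Gaussian processes with finite memory.

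Section \ref{sec2} introduces the classes of processes. Section \ref{sec3} contains the estimator and the main results, and Section \ref{sec4} lists what remains open. The proofs are given in Sections \ref{sec5}--\ref{sec7}.

\section{Notations and preliminaries}\label{sec2}

Let $\HH$ be a real separable Hilbert space, for example $L^2([0,1],\R)$. Tensor products are bilinear and are taken over the complexification of $\HH$. We write $\|\cdot\|_1$ for the projective (nuclear) norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Tensors of order two are identified with operators, so that $\|\cdot\|_1$ is the norm of the trace class $\mathcal S_1$. All integrals over frequencies refer to the uniform probability measure on $\R/2\pi\Z$.

Fix constants $K_2=1$ and $K_p<\infty$ for $p\ge3$. Let $\cP$ be the class of centred, strictly stationary $\HH$-valued processes $\{X_t\}_{t\in\Z}$ with all moments such that, for every $p\ge2$,
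\begin{equation}\label{class}
\cm(X_{t_1},\dots,X_{t_p})=\int F^{(p)}(\omega_1,\dots,\omega_{p-1})\,e^{i(t_1\omega_1+\dots+t_p\omega_p)},\qquad \|F^{(p)}\|_1\le K_p .
\end{equation}
Here $\omega_p=-(\omega_1+\dots+\omega_{p-1})$, and the cumulant tensor is formed from the moment tensors in the usual way. We put $F=F^{(2)}$ and
\[
r_h=\E\, X_h\otimes X_0=\int F(\omega)e^{ih\omega}.
\]
Thus $F$ is $2\pi$ times the usual spectral density operator, and $\tr F\le1$ is a normalization. Condition \eqref{class} uses the nuclear norm, but it requires no continuity in the frequencies. It holds for every Gaussian process with $\tr F\le1$. After scaling, and for suitable $K_p$, it holds for linear processes with a bounded transfer function and i.i.d.\ innovations with all moments.

Let $\cP(q)$ consist of the processes in $\cP$ with $r_h=0$ for $|h|>q$, and let $\cG(q)$ consist of its Gaussian members. For $0<s<1$ we also consider the class $\cN(s)$ of processes in $\cP$ with
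\[
\int\|F(\omega+\delta)-F(\omega)\|_1^2\le|\delta|^{2s}\quad\text{for all }\delta .
\]

A \emph{polynomial functional of degree $k$} has the form
\[
\Psi=\int\Lambda\big(F(\omega),\dots,F(\omega)\big),
\]
where $\Lambda$ is a $k$-linear form on $\mathcal S_1$ of norm at most one. An example is the spectral moment $m_k=\int\tr F^k$. Up to a factor $2\pi$, the distance from white noise of \citet{bcd} is
\[
M^2=\sum_{h\ne0}\|r_h\|_2^2=m_2-\|r_0\|_2^2 .
\]
If $\HH=\HH_1\oplus\HH_2$ with nonzero summands and projections $P_1,P_2$, the correlation between the two component series is measured by the quadratic functional
\[
M_\times^2=\sum_{h\in\Z}\|P_1r_hP_2\|_2^2=\int\tr(P_1FP_2F).
\]
Finally, let $\lambda_1(\omega)\ge\lambda_2(\omega)\ge\dots$ be the eigenvalues of $F(\omega)$. The variance explained by $j$ dynamic principal components is $\Pi_j=\int(\lambda_1+\dots+\lambda_j)$.

We observe $X_0,\dots,X_{T-1}$, put $g=T-q$, and define the minimax risk over a class $\mathcal C$ by
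\[
\cR_T(\Psi,\mathcal C)=\inf_{\widehat\Psi}\sup_{\mathcal C}\E|\widehat\Psi-\Psi| .
\]
Constants $c,C>0$ may depend on fixed quantities such as $k,\gamma,s,K_p$, but not on $T$, $q$ or the process.

\section{Estimation of spectral functionals}\label{sec3}

Let $\Psi$ have degree $k\ge2$, and let $g\ge4k$. We divide the sample into $L$ blocks of length $b$, where
\begin{equation}\label{blocks}
b=\lfloor g/(4k)\rfloor,\qquad L=\lfloor T/b\rfloor,\qquad Q=L-2k .
\end{equation}
Then $Qb\ge q$, $Q\ge2k$ and $L\le8kT/g$. The Fourier transforms of the blocks and their cross-periodograms are
\[
Y_u(\theta)=b^{-1/2}\sum_{t=ub}^{ub+b-1}X_te^{-it\theta},\qquad p_{uv}(\theta)=Y_u(\theta)\otimes Y_v(-\theta).
\]
We have $\E p_{uv}=R_{u-v}$, where
\begin{equation}\label{Ra}
R_a(\theta)=\sum_h\big(1-|h/b-a|\big)_+\,r_he^{-ih\theta}.
\end{equation}
On $\cP(q)$ we have $R_a=0$ for $|a|>Q$ and $\sum_aR_a=F$. It is therefore natural to use
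\begin{equation}\label{S}
S(u,v)=\int\Lambda\big(p_{u_1v_1}(\theta),\dots,p_{u_kv_k}(\theta)\big),\qquad u,v\in\{0,\dots,L-1\}^k .
\end{equation}

The mean of $S(u,v)$ also contains terms in which block $u_i$ is paired with block $v_j$ for some $j\ne i$. These terms are not small. However, they do not change when the two blocks are moved together. With $e_1,\dots,e_k$ denoting the unit vectors of $\Z^k$, we therefore put
\[
\Delta_{ij}S(u,v)=S(u+e_i,v+e_j)-S(u,v),\qquad \Delta=\prod_{i<j}\Delta_{ij},\qquad V(a)=\prod_{i<j}(a_j-a_i),
\]
and define
\begin{equation}\label{est}
\widehat\Psi_T=\frac1{1!\,2!\cdots k!}\sum_{a\in\Z^k,\ |a|_\infty\le Q+k}V(a)\,(\Delta S)(a^+,a^-).
\end{equation}
Here $a^+$ and $a^-$ are the coordinatewise positive and negative parts of $a$. Since $\Delta$ raises each index by at most $k-1$, only observed blocks occur.

\begin{thm}\label{thm1}
Let $\Psi$ be a polynomial functional of degree $k\ge2$, and let $g\ge4k$.
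\begin{enumerate}[(a)]
\item We have
\[
\sup_{\cP(q)}\E|\widehat\Psi_T-\Psi|\le C\,T^{-1/2}\,(T/g)^{(k^2+k+1)/2}.
\]
\item If the estimator is computed with $q=\lfloor\gamma T\rfloor$ for a fixed $\gamma\in(0,1)$, then for every $s\in(0,1)$
\[
\sup_{\cN(s)}\E|\widehat\Psi_T-\Psi|\le C\,T^{-\min(1/2,\,2s)}.
\]
For $\Psi=m_k$ this is the order of $\cR_T(\Psi,\cN(s))$.
\end{enumerate}
\end{thm}

\begin{remark}
For $q=\lfloor\gamma T\rfloor$ the number of blocks stays bounded. One may take $\gamma=1/2$ once and for all. The resulting estimator has no bandwidth, and it attains the rate $T^{-1/2}$ both on $\cP(\lfloor T/2\rfloor)$ and on every $\cN(s)$ with $s\ge1/4$. The threshold $1/4$ is familiar from quadratic functionals of a probability density [see \citet{br}].
\end{remark}

In the next theorem $\Psi$ is either a real-valued polynomial functional of degree $k\ge2$ or the distance $M^2$. In the first case $\widehat\Psi_T$ denotes the real part of \eqref{est}. In the second case it denotes the real part of the estimator of $m_2$ minus $\|\widehat r_0\|_2^2$, where
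\[
\widehat r_0=\frac1L\sum_{u=0}^{L-1}\int p_{uu}=\frac1{Lb}\sum_{t=0}^{Lb-1}X_t\otimes X_t .
\]

\begin{thm}\label{thm2}
Let $q=\lfloor\gamma T\rfloor$ with fixed $\gamma\in(0,1)$. There are numbers $v_T\in[0,C]$, depending on the process, with the following properties.
\begin{enumerate}[(a)]
\item For every sequence of processes in $\cP(q)$, or in $\cN(s)$ with $s>1/4$, such that $v_T\ge1/\log T$,
\[
\sqrt T\,(\widehat\Psi_T-\Psi)/v_T\stackrel{d}{\to}N(0,1).
\]
\item There is a statistic $\widehat v_T$ with $\sup_{\cG(q)}\E|\widehat v_T^2-v_T^2|\to0$ such that, for every $\alpha\in(0,1)$,
\[
\liminf_{T\to\infty}\ \inf_{\cG(q)}\ \mathbb P\Big(|\widehat\Psi_T-\Psi|\le z_{1-\alpha/2}\,\widehat v_T/\sqrt T\Big)\ge1-\alpha ,
\]
where $z_{1-\alpha/2}$ is the standard normal quantile. The coverage tends to $1-\alpha$ along sequences in $\cG(q)$ with $\liminf v_T>0$.
\end{enumerate}
\end{thm}

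\begin{remark}
Inverting these intervals gives tests of the precise hypotheses $M^2\le\Delta_0$ and $M^2\ge\Delta_0$ considered by \citet{bcd}. Their asymptotic level holds uniformly over $\cG(q)$, although the number of unknown autocovariance operators is proportional to the sample size.
\end{remark}

We now let the gap shrink. For $M^2$ and $M_\times^2$ the loss of accuracy can be determined exactly.

\begin{thm}\label{thm3}
Let $\dim\HH\ge2$, $T/2\le q<T$ and $\delta_T=\min(Tg^{-3/2},1/\log T)$. For $\Psi\in\{M^2,M_\times^2\}$ and all sufficiently large $T$,
\[
c\,\delta_T\le\cR_T(\Psi,\cG(q))\le\cR_T(\Psi,\cP(q))\le C\,Tg^{-3/2}.
\]
The upper bound holds for every polynomial functional of degree two. Moreover, for any test of $M_\times^2=0$ against $M_\times^2\ge c\delta_T$ in $\cG(q)$, the two maximal error probabilities add up to at least $1/2$.
\end{thm}

\begin{remark}~
\begin{enumerate}[(a)]
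\item The bounds match for $g\ge(T\log T)^{2/3}$. Together with Theorem \ref{thm1} they show that, in dimension at least two, $M^2$ can be estimated at rate $T^{-1/2}$ if and only if $\limsup q/T<1$.
\item For Gaussian processes, $M_\times^2=0$ means that the two component series are independent. By Markov's inequality, thresholding the estimator detects $M_\times^2\ge CTg^{-3/2}$. The theorem thus also gives the detection rate for $g\ge(T\log T)^{2/3}$. The obstruction is that two independent series with a common rough spectrum can imitate two correlated series.
\end{enumerate}
\end{remark}

Higher degrees need larger gaps, and the dynamic eigenvalues need a gap larger than every power $T^{1-\varepsilon}$.

\begin{thm}\label{thm4}
Let $q=q_T<T$, and let $\mathcal C_T$ be either $\cG(q_T)$ or $\cP(q_T)$.
\begin{enumerate}[(a)]
\item Let $3\le k\le\dim\HH$. If $g/T^{1-1/(k^2+k+1)}\to\infty$, then $\cR_T(m_k,\mathcal C_T)\to0$. If $g/T^{1-1/\lfloor k^2/4\rfloor}\to0$, then $\liminf\cR_T(m_k,\mathcal C_T)>0$.
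\item Let $\dim\HH=\infty$ and $j\ge1$. Then
\[
\cR_T(\Pi_j,\mathcal C_T)\to0\quad\text{if and only if}\quad\frac{\log(T-q_T)}{\log T}\to1 .
\]
\end{enumerate}
\end{thm}

\section{Conclusions}\label{sec4}

Polynomial measures of deviation from a structural assumption do not require short memory. If the cumulant spectra are bounded, a fixed fraction of vanishing lags at the end of the sample suffices for estimation at the parametric rate. For functional data some such gap is also necessary, and its size grows with the degree of the functional.

Several questions remain open. For $g\le T^{2/3}$, Theorem \ref{thm3} excludes polynomial rates for $M^2$ but does not exclude consistency. Theorem \ref{thm4}(a) determines the distance of the critical exponent from one only up to a constant factor. The variance estimator of Theorem \ref{thm2} is obtained by an approximation argument and only for Gaussian processes. We have not optimized the weights in \eqref{est} or studied their finite sample performance.

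\section{Proofs of the upper bounds}\label{sec5}

The probabilistic input consists of Lemmas \ref{mom} and \ref{varest}, which are proved in Section \ref{sec7}.

\subsection{Proof of Theorem \ref{thm1}}

For $a\in\Z^k$ put
\[
H(a)=\int\Lambda(R_{a_1},\dots,R_{a_k}),\qquad D_{ij}H(a)=H(a+e_i-e_j)-H(a),\qquad D=\prod_{i<j}D_{ij}.
\]
By Lemma \ref{mom}(a), $\E S(u,v)=\sum_\sigma\mu_\sigma(u,v)+O(b^{-1})$. The sum runs over permutations of $\{1,\dots,k\}$, the term $\mu_\sigma$ depends only on the differences $u_i-v_{\sigma(i)}$, and $\mu_{\rm id}(u,v)=H(u-v)$. If $\sigma\ne{\rm id}$, the smallest index $i$ moved by $\sigma$ satisfies $i<\sigma(i)$, and $\Delta_{i\sigma(i)}\mu_\sigma=0$. Since the differences commute, we obtain for $|a|_\infty\le Q+k$
\begin{equation}\label{key}
\E(\Delta S)(a^+,a^-)=DH(a)+O(b^{-1}),\qquad \Var\big((\Delta S)(a^+,a^-)\big)=O(b^{-1}),
\end{equation}
where the second bound follows from Lemma \ref{mom}(b).

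On polynomials, the adjoint $D_{ij}^*$ acts as $\exp(\partial_j-\partial_i)-1$. The degree of $V$ equals the number of factors of $D$, so $D^*V=V(\partial)V$. The expansion $V(a)=\sum_\sigma\operatorname{sgn}(\sigma)\prod_ia_i^{\sigma(i)-1}$ gives
\[
V(\partial)V=k!\prod_{j=0}^{k-1}j!=1!\,2!\cdots k!=:c_k .
\]
Let $w=c_k^{-1}D^*\big(V\mathbf 1_{\{|a|_\infty\le Q+k\}}\big)$. As $D^*$ moves each coordinate by at most $k-1$, we have $w(a)=1$ for $|a|_\infty\le Q$. The sum of $|V(a)|$ over the range in \eqref{est} is at most $CL^{k(k+1)/2}$. Summation by parts and \eqref{key} therefore yield
\begin{equation}\label{mean}
\E\widehat\Psi_T=\sum_aw(a)H(a)+O\big(L^{k(k+1)/2}b^{-1}\big),\qquad \Var\widehat\Psi_T\le CL^{k(k+1)}b^{-1}.
\end{equation}
On $\cP(q)$ the function $H$ vanishes outside $\{|a|_\infty\le Q\}$, so $\sum_aw(a)H(a)=\sum_aH(a)=\Psi$. This proves (a).

In (b), $L$ is bounded and $b\asymp T$. Let $\Phi_b$ be the Fej\'er kernel of order $b$. By \eqref{Ra}, $R_a$ is the convolution of $F$ with $\Phi_b(\omega)e^{-iab\omega}$, so $\|R_a\|_1\le1$. This kernel has integral one for $a=0$ and zero otherwise, and $\int|\omega|^s\Phi_b(\omega)\le Cb^{-s}$. By Minkowski's inequality, $F-R_0$ and all $R_a$ with $a\ne0$ have norm $O(b^{-s})$ in $L^2(\mathcal S_1)$. The same holds for the bounded function $R_\infty:=F-\sum_{|a|\le Q}R_a$.

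The difference $\Psi-\sum_aw(a)H(a)$ is a linear combination, with bounded coefficients, of boundedly many integrals $\int\Lambda(R_{a_1},\dots,R_{a_k})$ in which some $|a_i|>Q$, the value $\infty$ being allowed. The Fourier coefficients of this $R_{a_i}$ vanish for $|h|\le Qb$. If all other indices are zero, the integral vanishes, because $R_0$ has degree less than $b$ and $Q\ge k$. Otherwise it is $O(b^{-2s})$ by the Cauchy--Schwarz inequality. Hence the bias is $O(T^{-1}+T^{-2s})$, which gives the upper bound.

For optimality, consider the scalar Gaussian processes with $F=\frac12$ and $F=\frac12(1+T^{-s}\cos T\omega)$. Both belong to $\cN(s)$ and give the sample the same law, while their values of $m_k$ differ by at least $cT^{-2s}$. The lower bound $cT^{-1/2}$ follows by comparing $F=\frac12$ with $F=\frac12(1+cT^{-1/2})$, for which the Kullback--Leibler divergence is $O(c^2)$. \qed

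\subsection{Proof of Theorem \ref{thm2}}

For a polynomial functional put $W_T=\widehat\Psi_T$. For $M^2$ put $W_T=\widehat\Psi_T+\|\widehat r_0-r_0\|_2^2$. This equals the estimator of $m_2$ minus $2\langle r_0,\widehat r_0\rangle$, plus a constant. By Lemma \ref{mom}(b) with $k=1$,
\begin{equation}\label{r0}
\E\|\widehat r_0-r_0\|_2^2\le C/b .
\end{equation}
In both cases $W_T-\widehat\Psi_T=O_P(T^{-1})$. Up to a constant, $W_T$ is a bounded linear combination of block statistics in the sense of Section \ref{sec7}.

Put $v_T^2=T\Var W_T$, which is bounded. By the preceding proof, $\sqrt T(\E W_T-\Psi)=O(T^{-c})$ on the classes in (a). By Lemma \ref{mom}(c), each cumulant of $\sqrt TW_T$ of order $n\ge3$ is $O(T^{-1/2}\log^CT)$. These bounds still tend to zero after division by powers of $v_T\ge1/\log T$, and (a) follows by the method of moments.

Lemma \ref{varest} provides a uniformly consistent estimator $\widetilde v_T^2$ of $v_T^2$ on $\cG(q)$. For $M^2$, apply the lemma also to the covariance tensors involving $\widehat r_0$, and contract them with $\widehat r_0$ in place of $r_0$. After truncation to $[0,C]$ we have $\varepsilon_T:=\sup_{\cG(q)}\E|\widetilde v_T^2-v_T^2|\to0$. Set
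\[
\eta_T=\max(\varepsilon_T^{1/2},1/\log T),\qquad \widehat v_T^2=\widetilde v_T^2+\eta_T .
\]
Then $\widehat v_T^2/(v_T^2+\eta_T)\to1$ in probability, uniformly. Along subsequences with $v_T\ge1/\log T$, the assertions on coverage follow from (a). Along subsequences with $v_T<1/\log T$, we have $\sqrt T(\widehat\Psi_T-\Psi)=O_P(1/\log T)=o_P(\eta_T^{1/2})$, and the coverage tends to one. \qed

\subsection{The upper bound in Theorem \ref{thm3}}

For $g<8$ the bound is trivial. Otherwise use \eqref{blocks} with $k=2$, and take $\Lambda$ symmetric, which does not change $\Psi$. By \eqref{Ra} and orthogonality, $H(a_1,a_2)=0$ unless $e:=a_1+a_2\in\{-1,0,1\}$. Thus $\Psi$ is a sum of at most $3(2Q+1)$ values of $H$. By symmetry it suffices to estimate those with $a_1\ge a_2$, and for these $0\le a_1\le Q$.

For $0\le x\le Q+1$ let
\[
U_e(x)=S\big((x+1,1),(1,x+1-e)\big).
\]
All indices lie between $0$ and $Q+3=L-1$. The identity permutation contributes $H(x,e-x)$ to the mean, and this vanishes for $x=Q+1$. The transposition contributes a term depending only on $u_1-v_2=e$ and $u_2-v_1=0$. By Lemma \ref{mom}, $U_e(a_1)-U_e(Q+1)$ therefore estimates $H(a_1,a_2)$ with mean absolute error $O(b^{-1/2})$. Summing gives the risk $CLb^{-1/2}\le CTg^{-3/2}$. For $M^2$, subtract $\|\widehat r_0\|_2^2$ and use \eqref{r0}. \qed

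\subsection{The upper bounds in Theorem \ref{thm4}}

The first assertion of (a) is immediate from Theorem \ref{thm1}(a).

For (b), consider the sequences $x_1\ge x_2\ge\dots\ge0$ with $\sum_ix_i\le1$. They form a compact set in the product topology. The power sums $\sum_ix_i^n$ with $n\ge2$ are continuous on this set, since $x_i\le1/i$. They separate points, because $x_1=\lim_n(\sum_ix_i^n)^{1/n}$ and the other coordinates follow by induction.

By the Stone--Weierstrass theorem, for each $\eta>0$ the sum $\lambda_1+\dots+\lambda_j$ is uniformly within $\eta$ of a polynomial in $\tr F^2,\tr F^3,\dots$. The integral of each nonconstant monomial is a polynomial functional. If $T/g=T^{o(1)}$, Theorem \ref{thm1}(a) gives $\limsup\cR_T(\Pi_j,\cP(q))\le\eta$, and $\eta$ is arbitrary. \qed

\section{Proofs of the lower bounds}\label{sec6}

We use the following standard reduction. Suppose that two priors give mixture laws of the sample at total variation distance at most $1/4$. Suppose also that $\Psi\le x$ under one prior and $\Psi\ge x+2\eta$ under the other, each with probability at least $7/8$. Then the minimax risk is at least $\eta/4$. Indeed, the two error probabilities of the test $\mathbf 1\{\widehat\Psi\ge x+\eta\}$ add up to at least $3/4$. Hence the two probabilities of the event $|\widehat\Psi-\Psi|\ge\eta$ add up to at least $1/2$.

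Let $n_\Gamma$ be the density of $N(0,\Gamma)$, and let $\nabla$ be the gradient in its argument. If $\Gamma$ is an affine function of a parameter $z$, Fourier transformation gives the heat equation
\begin{equation}\label{heat}
\partial_zn_\Gamma=P(\nabla)n_\Gamma,\qquad P(y)=\partial_z\big(\tfrac12y^\top\Gamma y\big).
\end{equation}
As $P$ does not depend on $z$, higher derivatives correspond to products of these polynomials.

\begin{lemma}\label{herm}
If $\Gamma\ge\lambda I$ with $\lambda>0$ and $P(y)=\langle W,y^{\otimes p}\rangle$, then
\[
\|P(\nabla)n_\Gamma\|_{L^1}\le\sqrt{p!}\,\lambda^{-p/2}\|W\|_2 .
\]
\end{lemma}

\begin{proof}
A linear change of variables reduces the claim to $\Gamma=I$, with $W$ replaced by $(\Gamma^{-1/2})^{\otimes p}W$. In that case $P(\nabla)n_I/n_I$ is a Hermite polynomial. Its norm in $L^2(n_I)$ is $\sqrt{p!}$ times the norm of the symmetrized tensor.
\end{proof}

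\subsection{The lower bounds in Theorem \ref{thm3}}

We work in $\R^2$, with one coordinate in each of $\HH_1$ and $\HH_2$. For real $2\times2$ matrices $z=(z_0,\dots,z_q)$ put
\[
r_0=\tfrac14I+(z_0+z_0^\top)/\sqrt2,\qquad r_h=r_{-h}^\top=z_h\quad(1\le h\le q),
\]
and $r_h=0$ for $|h|>q$. Let $F_z(\omega)=\sum_hr_he^{-ih\omega}$, $\Gamma_z=(r_{s-t})_{0\le s,t<T}$ and $N(z)=\sup_\omega\|F_z(\omega)-I/4\|$, in operator norm. If $N(z)\le1/8$, then $F_z$ defines a process in $\cG(q)$ and $\Gamma_z\ge I/8$. We write $n_z$ for the density of the sample.

\medskip\noindent\emph{Step 1: a differential identity.}
For $y=(y_0,\dots,y_{T-1})$ with $y_t\in\R^2$, let $c_h=\sum_ty_{t+h}y_t^\top$. Then
\[
\tfrac12y^\top\Gamma_zy=\tfrac18|y|^2+\tfrac1{\sqrt2}\langle z_0,c_0\rangle+\sum_{h=1}^q\langle z_h,c_h\rangle .
\]
Put $P_h(y)=\|c_h\|_2^2-(\tr c_h)^2$. The $c_h$ are the Fourier coefficients of $\widehat y(\omega)\widehat y(\omega)^*$, where $\widehat y(\omega)=\sum_ty_te^{-it\omega}$. This matrix is nonnegative of rank at most one, so its Hilbert--Schmidt norm equals its trace. Parseval's identity gives $\frac12P_0+\sum_{h=1}^{T-1}P_h=0$. Define
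\[
\mathcal L=\sum_{h=0}^q\Big\{\sum_{\alpha,\beta=1}^2\partial_{z_{h,\alpha\beta}}^2-\big(\partial_{z_{h,11}}+\partial_{z_{h,22}}\big)^2\Big\}.
\]
By \eqref{heat} and the identity just proved, $\mathcal Ln_z=-\sum_{q<h<T}P_h(\nabla)n_z$. Now
\[
P_h(y)=\sum_{0\le s,t<T-h}\big\{\langle y_{s+h},y_{t+h}\rangle\langle y_s,y_t\rangle-\langle y_{s+h},y_s\rangle\langle y_{t+h},y_t\rangle\big\}.
\]
There are at most $g^3$ triples $(h,s,t)$ with $h>q$, and they give distinct ordered quadruples $(s+h,s,t+h,t)$. The coefficient tensor of $\sum_{h>q}P_h$ thus has norm at most $Cg^{3/2}$. Lemma \ref{herm} yields
\begin{equation}\label{Lbound}
\|\mathcal Ln_z\|_{L^1}\le Cg^{3/2}\qquad\text{if }N(z)\le1/8 .
\end{equation}
In the same way, the first partial derivatives of $n_z$ in $z$ have $L^1$-norm at most $C\sqrt T$.

\medskip\noindent\emph{Step 2: the priors.}
Let $\sigma^2=c_0\delta_T/T$ with a small constant $c_0$. Put $Z_h^0=\sigma\xi_hI$ and $Z_h^1=\sigma G_h$, where the $\xi_h$ and all entries of the matrices $G_h$ are independent standard normal. For $0\le t\le1$ let $Z^t=\sqrt{1-t}\,Z^0+\sqrt t\,Z^1$.

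The entries of $F_{Z^t}-I/4$ are centred Gaussian trigonometric polynomials of degree less than $T$, with variance at most $Cc_0/\log T$. By Bernstein's inequality, their suprema are at most twice their maxima over a grid of $CT$ points. For small $c_0$, a union bound gives $\mathbb P(N(Z^t)\ge1/16)\le CT^{-10}$, uniformly in $t$.

The function $N$ is a seminorm with $N(z)\le CT|z|_\infty$. Convolve the indicator of $\{N\le3/32\}$ with a product mollifier of width $c/T$. The result is a smooth function $\chi$ with values in $[0,1]$, equal to one on $\{N\le1/16\}$ and supported in $\{N\le1/8\}$. Its first and second partial derivatives are $O(T)$ and $O(T^2)$. Our priors are the laws of $Z^0$ and $Z^1$, weighted by $\chi$ and normalized.

\medskip\noindent\emph{Step 3: comparison of the mixtures.}
Let $f_t=\E[\chi(Z^t)n_{Z^t}]$. Gaussian integration by parts gives
\[
\frac{d}{dt}f_t=\frac{\sigma^2}2\,\E\big[\mathcal L(\chi n)(Z^t)\big].
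\]
The terms in which a derivative falls on $\chi$ have total $L^1$-norm $O(T^3)$ and vanish unless $N(Z^t)\ge1/16$. With \eqref{Lbound} it follows that
\[
\|f_1-f_0\|_{L^1}\le C\sigma^2g^{3/2}+o(1)\le Cc_0+o(1).
\]
The normalizing constants tend to one. For small $c_0$ and large $T$, the mixtures are therefore at total variation distance at most $1/4$.

By the law of large numbers, $M^2/(q\sigma^2)$ tends in probability to $4$ under the first prior and to $8$ under the second. Under the first prior $M_\times^2=0$, while under the second $M_\times^2/(q\sigma^2)\to2$. Since $q\sigma^2\ge c_0\delta_T/2$, the bounds for estimation and testing follow. \qed

\subsection{The lower bounds in Theorem \ref{thm4}}

On the Hermitian $k\times k$ matrices let $\cD=\det(\partial/\partial A_{\alpha\beta})$ be Cayley's operator, with Wirtinger derivatives off the diagonal. It is a real differential operator, homogeneous of order $k$, with constant coefficients.

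\begin{lemma}\label{cay}
Let $3\le k\le\dim\HH$, and let $F_0$ be a positive definite diagonal $k\times k$ matrix with $\tr F_0<1$. Let $\psi$ be a real function of the eigenvalues that is smooth near $F_0$ as a function of the matrix, with $\cD\psi(F_0)\ne0$. Then $\cR_T(\int\psi(F),\cG(q))$ stays bounded away from zero along any sequence with $T\to\infty$ and $T(g/T)^{\lfloor k^2/4\rfloor}\to0$.
\end{lemma}

\begin{proof}
We work in $\R^k\subset\HH$. The hypothesis implies $(g/T)\log T\to0$.

\medskip\noindent\emph{Step 1: a family of processes.}
Put $m=\lceil k/2\rceil\ge2$, so that $m(k-m)=\lfloor k^2/4\rfloor$. Let $\tau(x)=\cos^{m-1}(\pi x/2)$ on $[-1,1]$ and
\[
\kappa(\omega)=\frac1T\sum_{|h|\le q}\tau(h/T)e^{-ih\omega}.
\]
Extended by zero, $\tau$ is continuous and has a derivative of bounded variation. Summing by parts twice in the full sum over $|h|<T$, and once in the omitted part $q<|h|<T$, we obtain
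\begin{equation}\label{kap}
|\kappa(\omega)|\le\frac C{(1+T|\omega|)^2}+\frac{Cg/T}{1+T|\omega|},\qquad|\omega|\le\pi .
\end{equation}
Let $\omega_l=2\pi l/T$ and $J=\{l:\omega_l\in[\pi/4,3\pi/4]\}$. For Hermitian matrices $A=(A_l)_{l\in J}$ with $\|A_l\|_2\le\eta$ define
\[
F_A(\omega)=F_0+\sum_{l\in J}\big\{\kappa(\omega-\omega_l)A_l+\kappa(\omega+\omega_l)A_l^\top\big\}.
\]
Then $F_A(-\omega)=F_A(\omega)^\top$, and \eqref{kap} gives $\sup_\omega\|F_A-F_0\|_2\le C\eta$. For small fixed $\eta$, $F_A$ defines a process in $\cG(q)$ whose covariance matrix satisfies $\Gamma_A\ge cI$. Let $n_A$ be the density of the sample.

\medskip\noindent\emph{Step 2: Cayley's operator almost annihilates $n_A$.}
View $y$ as a real $T\times k$ matrix. The part of $\frac12y^\top\Gamma_Ay$ that involves $A_l$ is $\sum_{\alpha,\beta}(A_l)_{\alpha\beta}(y^\top By)_{\alpha\beta}$, where $B$ is the Hermitian $T\times T$ matrix
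\[
B_{st}=T^{-1}\tau\big((s-t)/T\big)\,e^{i(s-t)\omega_l}\,\mathbf 1\{|s-t|\le q\}.
\]
Let $\cD_l$ denote $\cD$ acting on $A_l$. By \eqref{heat}, $\cD_ln_A=P(\nabla)n_A$ with
\[
P(y)=\det(y^\top By)=\sum_{s,t\in\{0,\dots,T-1\}^k}\det\big(B_{s_\alpha t_\beta}\big)_{\alpha,\beta}\prod_{\alpha=1}^ky_{s_\alpha\alpha}\,y_{t_\alpha\alpha}.
\]
Let $x_1\ge x_2\ge\dots$ be the squared singular values of $B$, so that $\sum_ix_i\le1$. By the Cauchy--Binet formula, the squared norm of the coefficient tensor is
\[
(k!)^2\sum_{i_1<\dots<i_k}x_{i_1}\cdots x_{i_k}\le C\Big(\sum_{i>m}x_i\Big)^{k-m}.
\]
The function $\tau$ is a combination of $m$ exponentials. Without the indicator, $B$ would therefore have rank at most $m$. The indicator removes fewer than $g^2$ entries, each of modulus at most $CT^{-1}(g/T)^{m-1}$. By the Eckart--Young theorem, $\sum_{i>m}x_i\le C(g/T)^{2m}$. Lemma \ref{herm} now gives, uniformly in $A$ and $l$,
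\begin{equation}\label{Dbound}
\|\cD_ln_A\|_{L^1}\le C(g/T)^{m(k-m)}.
\end{equation}

\medskip\noindent\emph{Step 3: the priors.}
Let $\pi_0$ be the uniform density on the ball $\{\|A\|_2<\eta\}$ of Hermitian matrices. Let $\varphi$ be a smooth probability density with compact support in this ball. For a small fixed $\varepsilon>0$, the function $\pi_1=\pi_0+\varepsilon(-1)^k\cD\varphi$ is a probability density, and for smooth $G$
\begin{equation}\label{ibp}
\int G\,(\pi_1-\pi_0)\,dA=\varepsilon\int\varphi\,\cD G\,dA .
\end{equation}
Under prior $i\in\{0,1\}$ the $A_l$ are independent with density $\pi_i$. Replace $\pi_0$ by $\pi_1$ one coordinate at a time. By \eqref{Dbound} and \eqref{ibp}, the two mixtures are at $L^1$-distance at most $CT(g/T)^{m(k-m)}\to0$.

\medskip\noindent\emph{Step 4: separation.}
The function $\psi(F_A(\omega))$ is even in $\omega$. By \eqref{kap}, $\sum_{l\in J}|\kappa(\omega+\omega_l)|\to0$ uniformly on $[0,\pi]$. Hence $\int\psi(F_A)=G(A)+o(1)$ uniformly in $A$, where
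\[
G(A)=2\int_{[0,\pi]}\psi(\widetilde F_A),\qquad \widetilde F_A(\omega)=F_0+\sum_{l\in J}\kappa(\omega-\omega_l)A_l .
\]
By the chain rule,
\[
\cD_lG(A)=2\int_{[0,\pi]}\kappa(\omega-\omega_l)^k\,(\cD\psi)(\widetilde F_A(\omega)).
\]
Since $\tau\ge0$ and eventually $q\ge T/2$, we have
\[
\int\kappa^k=T^{-k}\sum_{h_1+\dots+h_k=0,\ |h_i|\le q}\ \prod_i\tau(h_i/T)\ge c/T .
\]
By \eqref{kap}, $\int|\kappa|^k\le C\int|\kappa|\le C/T$, and the integral of $|\kappa(\omega-\omega_l)|^k$ outside $[0,\pi]$ is $O(T^{-k})$. If $\eta$ is small enough, continuity of $\cD\psi$ shows that $\cD_lG$ has the sign of $\cD\psi(F_0)$ and modulus at least $c/T$, for all $A$ and $l$.

Using \eqref{ibp} coordinate by coordinate and $|J|\asymp T$, we find that the two prior means of $G$ differ by at least a positive constant. Changing one $A_l$ changes $G$ by at most $C\int|\kappa|\le C/T$. The Efron--Stein inequality gives $\Var G=O(1/T)$ under both priors, and the reduction at the beginning of this section applies.
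\end{proof}

It remains to check that $\cD\psi\ne0$ for our functionals. Cayley's identity [see \citet{css}] states that
\[
\cD(\det A)^x=x(x+1)\cdots(x+k-1)(\det A)^{x-1}.
\]
Differentiating at $x=0$ gives $\cD\log\det A=(k-1)!/\det A$. Let $f$ be a polynomial, and let $\psi(A)$ be the sum of $f(\lambda)$ over the eigenvalues of $A$ inside a fixed circle that meets no eigenvalue. Then $\psi(A)=(2\pi i)^{-1}\oint f(\zeta)\,\partial_\zeta\log\det(\zeta I-A)\,d\zeta$, and integration by parts yields
\[
\cD\psi(A)=\frac{(-1)^{k-1}(k-1)!}{2\pi i}\oint\frac{f'(\zeta)}{\det(\zeta I-A)}\,d\zeta .
\]
With $f(\zeta)=\zeta^k$ and a circle around all eigenvalues, we get $\cD\tr A^k=(-1)^{k-1}k!$. Lemma \ref{cay} proves the second assertion of (a).

For (b), suppose that $g\le T^{1-\varepsilon}$ along a subsequence. Choose $k>\max(j,2)$ with $\varepsilon\lfloor k^2/4\rfloor>1$, and put $x=1/(4k)$. Let $F_0$ have $j$ diagonal entries $2x$ and $k-j$ diagonal entries $x$. Take $f(\zeta)=\zeta$ and a small circle around $2x$. Near $F_0$ we then have $\psi=\lambda_1+\dots+\lambda_j$. The residue of $(\zeta-2x)^{-j}(\zeta-x)^{-(k-j)}$ at $2x$ is
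\[
(-1)^{j-1}\binom{k-2}{j-1}x^{1-k}\ne0 .
\]
By Lemma \ref{cay}, the risk for $\Pi_j$ does not tend to zero. \qed

\section{More technical details}\label{sec7}

In this section the block length $b\ge1$ is arbitrary. A \emph{block statistic} is a statistic of the form \eqref{S} with any $k\ge1$, where $\Lambda$ has norm at most one and may take values in a Hilbert space. Since $\overline{p_{uv}}=p_{vu}^\top$, the complex conjugate of a scalar block statistic is again a block statistic.

\subsection{Cumulants of block statistics}

\begin{lemma}\label{mom}
The following bounds hold uniformly over $\cP$ and over the block indices.
\begin{enumerate}[(a)]
\item $\E S(u,v)=\sum_\sigma\mu_\sigma(u,v)+O(b^{-1})$, where the sum is over permutations, $\mu_\sigma$ depends on $(u,v)$ only through $(u_i-v_{\sigma(i)})_{i\le k}$, and $\mu_{\rm id}(u,v)=H(u-v)$.
\item $\E\|S-\E S\|^2=O(b^{-1})$.
\item The joint cumulant of $n\ge3$ scalar block statistics is $O(b^{-(n+1)/2}\log^C(2b))$.
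\end{enumerate}
\end{lemma}

\begin{proof}
Let $d(\omega)=b^{-1/2}|\sum_{t<b}e^{it\omega}|\le\min(b^{1/2},\pi b^{-1/2}/|\omega|)$, and let $\rho_p$ be the $p$-fold convolution of $d$. By \eqref{class},
\begin{equation}\label{cumY}
\big\|\cm\big(Y_{u_1}(\theta_1),\dots,Y_{u_p}(\theta_p)\big)\big\|_1\le K_p\,\rho_p(\theta_1+\dots+\theta_p).
\end{equation}
We have $\|d\|_{L^x}\le Cb^{1/2-1/x}$ for $x>1$ and $\|d\|_{L^1}\le Cb^{-1/2}\log(2b)$. Young's inequality, with exponents $p/(p-1)$, $1$ and $4/3$ respectively, gives
\begin{equation}\label{young}
\|\rho_p\|_{L^\infty}\le Cb^{1-p/2},\qquad\|\rho_p\|_{L^1}\le Cb^{-p/2}\log^p(2b),\qquad\|\rho_2\|_{L^2}^2\le Cb^{-1}.
\end{equation}

Given $n$ block statistics, arrange their Fourier transforms in a table with $n$ rows. Row $j$ has equally many entries at the frequencies $\theta_j$ and $-\theta_j$. The joint cumulant of the row products is the sum, over the partitions of the table that connect all rows, of the products of the cumulants of the sets [\citet{bri}, Theorem 2.3.2]. This algebraic identity holds equally for tensors. Singletons contribute zero because the process is centred. As the multilinear maps have norm at most one, \eqref{cumY} bounds the contribution of a partition by
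\[
C\int\prod_\nu\rho_{|\nu|}(\ell_\nu),
\]
where $\ell_\nu$ is the sum of the frequencies in the set $\nu$ and the integral is over $\theta_1,\dots,\theta_n$. We call a set \emph{crossing} if it meets at least two rows. For a partition that is not a pairing, $\sum_\nu(|\nu|/2-1)$ is a positive integer, so \eqref{young} bounds its contribution by $C/b$.

(a) Let $n=1$. The pairings that match each $Y_{u_i}(\theta)$ with some $Y_{v_{\sigma(i)}}(-\theta)$ give the terms $\mu_\sigma$, since these pairs have covariances $R_{u_i-v_{\sigma(i)}}(\theta)$. Any other pairing has one pair with frequency sum $2\theta$ and one with sum $-2\theta$. It contributes at most $C\|\rho_2\|_{L^2}^2\le C/b$.

(b) Apply the expansion with $n=2$ to the inner product $\langle S,S\rangle$. Both rows have even length, so a connecting pairing has at least two crossing pairs. By the Cauchy--Schwarz inequality it contributes at most $C\|\rho_2\|_{L^2}^2\le C/b$.

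(c) Starting from any crossing set $\nu_1$, choose sets $\nu_2,\dots,\nu_m$ such that each meets an earlier row and a new row, until all rows are met. Let $j_i$ be the number of new rows of $\nu_i$, where all rows of $\nu_1$ count as new. Then $\sum_ij_i=n$.

Bound the factors of all other sets by their suprema, and integrate over the new frequencies of $\nu_m,\dots,\nu_1$ in this order. If some new row occurs exactly once in $\nu_i$, use the $L^1$-bound in \eqref{young}. Otherwise use the supremum. Up to logarithms, $\nu_i$ then contributes $b^{-(j_i+x_i)/2}$, where $x_i=|\nu_i|-j_i$ in the first case and $x_i=|\nu_i|-2-j_i$ in the second. In the second case $|\nu_1|\ge2j_1$, and $|\nu_i|\ge2j_i+1$ for $i\ge2$. Thus all $x_i$ are nonnegative integers, and:
\begin{itemize}
\item $x_1=0$ only if $\nu_1$ has exactly one entry in each of its rows, or two entries in each of exactly two rows;
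\item for $i\ge2$, $x_i=0$ only if $\nu_i$ consists of one entry of one row and two of another, which we call type $(1,2)$.
\end{itemize}

It remains to gain one further factor $b^{-1/2}$. If there is a set of type $(1,2)$, take it as $\nu_1$, so that $x_1=1$. If there is none and some crossing set misses a row, take that set as $\nu_1$. Then $m\ge2$ and $x_2\ge1$.

In the remaining case every crossing set meets all $n\ge3$ rows. Here $x_1\ge1$ unless $\nu_1$ has exactly one entry in each row. If it has, another set has an odd number of entries in the first row. This set is either crossing or contained in that row, so it has at least three elements. Its supremum supplies the factor $b^{-1/2}$.
\end{proof}

\subsection{Estimation of the variance}

\begin{lemma}\label{varest}
Let $q=\lfloor\gamma T\rfloor$ with fixed $\gamma\in(0,1)$, and let $b\asymp T$. For block statistics $S,S'$ of fixed degrees, the covariance tensor $b\,\cm(S,S')$ can be estimated in Hilbert norm with a risk tending to zero uniformly over $\cG(q)$.
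\end{lemma}

\begin{proof}
For Gaussian processes only pairings occur. Each contributes
\[
b\iint\Lambda'\big(C_1(\theta,\theta'),\dots,C_n(\theta,\theta')\big),
\]
where $n\ge2$ is the sum of the two degrees, $\Lambda'$ is a known multilinear map of norm at most one, and the $C_i$ are the covariances of the pairs.

If two of the frequency sums are linearly independent forms in $(\theta,\theta')$, the term is $O(b\|\rho_2\|_{L^1}^2)=o(1)$. Otherwise, after changing the sign of $\theta'$ if necessary, all frequency sums are $0$ or $\pm(\theta-\theta')$, and at least two are nonzero. Write $\theta'=\theta+x/b$. For $|\omega|>N/b$ we have $\rho_2(\omega)\le2\big((d\mathbf 1_{\{|\cdot|>N/(2b)\}})*d\big)(\omega)$. Young's inequality then shows that the range $|x|>N$ contributes at most $CN^{-1/2}$.

For $|x|\le N$, each $C_i$ is, up to transposition, of the form
\[
\sum_h\phi(h)r_he^{-ih\theta},\qquad\phi(h)=b^{-1}\sum_{s-t=h}e^{-i(sx_1-tx_2)/b},
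\]
where $s$ and $t$ run over two blocks and $x_1,x_2\in\{0,x\}$. The function $\phi$ is known, bounded by one and supported in $|h|<T$. Its increments are at most $C_N/T$.

Let $b'=\lfloor\varepsilon T\rfloor$, and let $\zeta$ be the error of the linear interpolation of $\phi$ on the grid $b'\Z$. Then $\|\zeta\|_{\ell^2}\le C_N\varepsilon\sqrt T$, and the increments of $\zeta$ have $\ell^2$-norm at most $C_N/\sqrt T$. Splitting the integral at $|\omega|=1/(\varepsilon T)$ and using the Cauchy--Schwarz inequality and Parseval's identity, we get
\[
\int\Big|\sum_h\zeta(h)e^{-ih\omega}\Big|\le C_N\sqrt\varepsilon .
\]
Since $\|F\|_1\le1$, it follows that $\|C_i-\sum_a\phi(ab')R_a'(\theta)\|_1\le C_N\sqrt\varepsilon$, where $R'_a$ is \eqref{Ra} with block length $b'$.

Absorb the transpositions into $\Lambda'$ and integrate over $x$. Up to an error $CN^{-1/2}+C_N\sqrt\varepsilon+o(1)$, the tensor $b\,\cm(S,S')$ is then a linear combination of the quantities
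\[
H'(a)=\int\Lambda'(R'_{a_1},\dots,R'_{a_n}).
\]
For fixed $N$ and $\varepsilon$, the number of terms and their known coefficients are bounded.

Put $Q'=\lfloor T/b'\rfloor-2n$. For small $\varepsilon$ we have $Q'b'\ge q$, so $H'$ is supported in $\{|a|_\infty\le Q'\}$. The operator $D$ is injective on finitely supported functions, because it acts as multiplication by a nonzero Laurent polynomial. Hence each $H'(a)$ is a linear combination of the values $DH'(a')$ with $|a'|_\infty\le Q'+n$, with coefficients depending only on $Q'$ and $n$. The proof of \eqref{key} applies to Hilbert-valued maps and to block length $b'$, so these values can be estimated with error $O(T^{-1/2})$.

The limit superior of the minimax risk is therefore at most $CN^{-1/2}+C_N\sqrt\varepsilon$. Letting $\varepsilon\to0$ and then $N\to\infty$ completes the proof.
\end{proof}

\end{document}
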